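\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}

\title{Minimax Regret for Curating Always-Loaded Context:\\
Smoothness, Tied Loads, and the Edit Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The instructions in an LLM agent's context file compete for its attention, and a curator has to learn which ones to keep. Liu, Yang and Zhao (2026) study this problem with $N$ candidates, $T$ sessions, and at most $m$ edits every $L$ sessions. Assuming that each instruction's attention load is tied to its compliance, they bound regret by an edit-cap term of order $NL/m$ and a learning term of order $T^{2/3}$.

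Under the same hypotheses we reduce the exponent from $2/3$ to $4/7$, and we prove that $4/7$ is optimal. We also determine the dependence on $L$, which includes an unavoidable mixed term $(TL)^{2/5}$. If the dilution curve has a Lipschitz derivative, as the logit and exponential curves do, the minimax regret is $\sqrt{NT}+NL/m$.

We then replace tied loads by a single instruction of known load. For curves of smoothness $\alpha\in[1,2]$ that decrease strictly at small loads, the minimax regret becomes $N^{\alpha/(\alpha+2)}T^{2/(\alpha+2)}+NL/m$. All rates hold up to factors polynomial in the file size, the regularity constants, and $\ln(NT)$.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Suppose a team has collected a few thousand candidate rules for its agent's \texttt{AGENTS.md}. The file has room for twenty, and a maintainer signs off on four changes a week. Loading ``run the linter before committing'' alone gives a clean measurement of that rule, but wastes the other nineteen slots. Loading it inside a good file costs little, but the transcripts then mix the rule's own properties with the crowding caused by its neighbours.

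\citet{liu2026} formalize this setting as an assortment problem in which a common curve dilutes compliance as the file's load grows. Their main learning guarantee (their Theorem~2) concerns ETC-$m$, a policy that makes only the first kind of measurement, on small batches, and then commits. Its regret is of order $N^{1/3}T^{2/3}+NL/m$. They show that the second term is necessary and make no such claim for the first. Their estimator also needs \emph{tied loads}: the load of every instruction is a known multiple of its intrinsic compliance.

Two questions remain. How much can be gained by continuing to learn inside good files? And what is the assumption of tied loads worth? Both answers depend on the smoothness of the dilution curve. The table gives the learning terms at the two ends of the range.

\begin{center}
\begin{tabular}{lcc}
 & bounded $g'$ & Lipschitz $g'$\\
\hline
Tied loads, \citet{liu2026} & $N^{1/3}T^{2/3}$ & $N^{1/3}T^{2/3}$\\
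Tied loads, Theorem~\ref{thm:tied} & $N^{3/7}T^{4/7}$ & $\sqrt{NT}$\\
Free loads, Theorem~\ref{thm:free} & $N^{1/3}T^{2/3}$ & $\sqrt{NT}$
\end{tabular}
\end{center}

\paragraph{Contributions.}
(i)~A policy for tied loads with regret exponent $(2\alpha+2)/(5\alpha+2)$ on curves of smoothness $\alpha\in[1,2]$. The case $\alpha=1$ needs no hypothesis beyond those of \citet{liu2026} (Section~\ref{sec:tied}).
(ii)~A lower bound that matches this policy in both the horizon and the epoch length (Section~\ref{sec:tied}).
(iii)~A policy for free loads, with lower bounds that match it in $N$, $T$, $L$ and $m$ (Section~\ref{sec:free}).

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:related} credits the techniques we build on. All four theorems are proved in the appendix.

\section{MODEL}
\label{sec:model}

We use the shared-dilution model with magnitude feedback of \citet{liu2026}.

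\paragraph{Primitives.}
There are $N\ge2$ instructions. Instruction $i$ has a token cost $c_i>0$, a relevance probability $p_i$, an intrinsic compliance $\theta_i>0$, a load $a_i\in(0,\bar a]$ and a mean gain $r_i\in[-1,1]$. Put $w_i=p_ir_i$. A file $S\subseteq[N]$ has cost $C(S)=\sum_{i\in S}c_i$ and load $A(S)=\sum_{i\in S}a_i$. The dilution curve $g:[0,\infty)\to(0,1]$ is nonincreasing, with $g(0)=1$. Compliance and value are
\[
q_i(S)=\theta_i\,g(A(S))<1\quad(i\in S),
\qquad
R(S)=\sum_{i\in S}w_i\,q_i(S)-\kappa\,C(S),
\]
where $\kappa>0$ is the token price. A file is feasible if $C(S)\le B$, where $B\ge\max_ic_i$. We write $K$ for the largest size of a feasible file, which \citet{liu2026} call $n_B$, and $G(x)=xg(x)$.

\paragraph{Feedback.}
In each session a loaded instruction $i$ is relevant with probability $p_i$. If relevant, it is followed with probability $q_i(S)$. If followed, it yields a gain in $[-1,1]$ drawn from a fixed law of mean $r_i$. These draws are independent across instructions and sessions, and the curator sees them. The original model also provides harm flags and sightings of absent instructions. Our policies ignore both. Our lower bounds allow both, since their instances have no harm and share their sighting rates.

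\paragraph{Edit cap and regret.}
The $T$ sessions are divided into epochs of length $L$. Starting from the empty file, the curator may add or remove instructions before any session, up to a total of $m\ge1$ per epoch. Only feasible files may be played. The \emph{loss} of $S$ is $R(S^\star)-R(S)$, where $S^\star$ is a best feasible file. The regret $\Reg_T$ is the expected total loss. The curator knows everything except the $p_i$, $\theta_i$, $a_i$ and the laws of the gains.

\paragraph{Regularity.}
One known constant $H\ge2$ collects all regularity bounds.

\begin{assumption}[Smoothness $\alpha$]
\label{ass:smooth}
We have $\bar a\le H$ and $\kappa\max_ic_i\le H$. The curve $g$ is continuously differentiable, and for a known $\alpha\in[1,2]$,
\[
|g'(x)|\le H,\qquad |g'(x)-g'(y)|\le H|x-y|^{\alpha-1}\qquad(x\neq y\text{ in }[0,K\bar a]).
\]
\end{assumption}

Every continuously differentiable curve satisfies this with $\alpha=1$ and some $H$. The logit curve $1/(1+x)$, the exponential $e^{-x}$ and the powers $(1+x)^{-b}$ satisfy it with $\alpha=2$.

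Throughout,
\[
u=T/N,\qquad \tau=L/m,\qquad \iota=\ln(6NT^3),
\]
and $X\lesssim Y$ means $X\le(HK\iota)^cY$ for an absolute constant $c$. Every loss is at most $2K+HK\lesssim1$. The restriction to polynomial factors in $K$ matters: treating each file as a separate arm gives regret of order $\sqrt T$, but with a factor $N^{K/2}$.

\section{LEARNING WITH TIED LOADS}
\label{sec:tied}

\begin{assumption}[Tied loads]
\label{ass:tied}
For all $i$, $\theta_i=a_i$ and $p_i\ge1/H$. Moreover $g(\bar a)\ge1/H$, and $G'\ge1/H$ on $[0,\bar a]$.
\end{assumption}

\citet{liu2026} assume $\theta_i=\lambda a_i$ with $\lambda$ known, $p_i\ge p_{\min}>0$, and $G'>0$ on an interval containing $[0,\bar a]$. Rescaling the loads makes $\lambda=1$. The hypotheses of their Theorem~2 therefore imply Assumption~\ref{ass:smooth} with $\alpha=1$, together with Assumption~\ref{ass:tied}.

\subsection{Upper bound}

Under tied loads $q_i(S)=\frac{a_i}{A(S)}G(A(S))$. A file thus reveals the ratios of its loads. It need not reveal their scale, because $G$ can be flat or nonmonotone at large loads. Our policy measures the scale roughly on singletons, and corrects it inside good files when a prediction fails.

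A \emph{parameter} is a vector $\varpi'=(a',w')\in[0,\bar a]^N\times[-1,1]^N$. It predicts compliances $q'_i(S)=a'_ig(A'(S))$, per-session gains $v'_i(S)=w'_iq'_i(S)$, and values $R'(S)$.

A block of $n$ sessions on a file $S$ produces a \emph{record}. For each $i\in S$ the record holds the fraction $\hat q_i$ of relevant sessions in which $i$ was followed (zero if there are none), and the total gain of $i$ divided by $n$, denoted $\hat v_i$. The \emph{misfit} of $\varpi'$ on the record is
\[
\max_{i\in S}\max\{|q'_i(S)-\hat q_i|,\ |v'_i(S)-\hat v_i|\},
\]
or zero if $S=\emptyset$. A parameter is \emph{plausible} if its misfit on every stored record is at most $\eps(n)=3H\sqrt{\iota/n}$, where $n$ is the length of that record.

\begin{algorithm}[ht]
\caption{\textsc{Refute}-$m$}
\label{alg:refute}
\begin{algorithmic}[1]
\Require pilot length $n_0$, last checkpoint $n_1$ (a power of two), margin $\Gamma$
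\State play each singleton for $n_0$ sessions and store its record \Comment{pilot}
\Loop \Comment{one episode}
\State choose a plausible $\varpi'$ and a feasible $S$ that jointly maximize $R'(S)$
\State play $S$ until the first $n\in\{1,2,4,\dots,n_1\}$ at which the misfit of $\varpi'$ on these $n$ sessions exceeds $\Gamma\eps(n)$; if this never happens, keep $S$ to the end
\State store the record of these $n$ sessions
\EndLoop
\end{algorithmic}
\end{algorithm}

If no parameter is plausible, the policy plays $\emptyset$ from then on. To change files it makes removals and then additions, as fast as the cap allows, and discards the sessions spent in transit. Appendix~\ref{app:tiedupper} sets the inputs.

\begin{theorem}[Regret with tied loads]
\label{thm:tied}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:tied}, \textsc{Refute}-$m$ has
\[
\Reg_T\ \lesssim\ N\Big[u^{\frac{2\alpha+2}{5\alpha+2}}+(u\tau^\alpha)^{\frac{2}{3\alpha+2}}+\tau\Big].
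\]
In particular, for $\alpha=1$,
\[
\Reg_T\ \lesssim\ N^{3/7}T^{4/7}+N^{3/5}(TL/m)^{2/5}+NL/m .
\]
\end{theorem}

For $T\ge N$ this rate is never of larger order than that of ETC-$m$, because $(u\tau)^{2/5}\le u^{2/3}+\tau$. It is of smaller order whenever $u\to\infty$ and $\tau=o(u^{2/3})$, which is the regime in which the learning term of ETC-$m$ dominates.

The exponent $4/7$ can be read off informally. A pilot of accuracy $\delta$ costs $\delta^{-2}$ per instruction. To reach loss $\eps$, the policy must then reject up to $\delta/\eps$ candidate scales, at regret $1/\eps$ each. The sum $\delta^{-2}+\delta\eps^{-2}+u\eps$ has minimum of order $u^{4/7}$.

\begin{corollary}[Smooth curves]
\label{cor:smooth}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:tied} with $\alpha=2$, $\Reg_T\lesssim\sqrt{NT}+NL/m$. If $N\ge4m$ and $T\ge N\max(1,\tau)$, then for each such curve every policy has regret $\Omega(\sqrt{NT}+NL/m)$ on some instance.
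\end{corollary}

\subsection{Lower bound}

Both of the unfamiliar terms in Theorem~\ref{thm:tied} are necessary, even when a single number is unknown.

\begin{theorem}[The exponents are optimal]
\label{thm:tiedlower}
Fix $\alpha\in[1,2]$ and $m\ge1$. There is a constant $c_m$ such that the following holds for all large $T$ and all $L\le T^{2/(\alpha+2)}$. There are a curve and a finite family of instances that satisfy Assumptions~\ref{ass:smooth} and~\ref{ass:tied}, with an absolute constant $H$ and $N=K=(2m+1)\lceil\log_2T\rceil$, such that every policy has
\[
\Reg_T\ \ge\ (\ln T)^{-c_m}\max\Big\{T^{\frac{2\alpha+2}{5\alpha+2}},\ (TL^\alpha)^{\frac{2}{3\alpha+2}}\Big\}
\]
on one of them. The instances differ only by a common factor on all loads.
\end{theorem}

When $L>T^{2/(\alpha+2)}$, the term $L$ exceeds both of these, and Theorem~3 of \citet{liu2026} gives regret $\Omega(L)$ for $L\le T/4$. So for $\alpha=1$, fixed $m$, $L\le T/4$ and pools of logarithmic size, the minimax regret is
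\[
T^{4/7}+(TL)^{2/5}+L
\]
up to logarithmic factors. The middle term dominates for $T^{3/7}<L<T^{2/3}$. In that range the costs of learning and of review do not simply add.

\section{LEARNING WITH FREE LOADS}
\label{sec:free}

We now allow $\theta_i$ and $a_i$ to be unrelated. The load of an instruction must then be inferred from its effect on another one. Following the identification argument in Theorem~C.5(c) of \citet{liu2026}, we use a reference of known load.

\begin{assumption}[One reference instruction]
\label{ass:free}
For all $i$, $\theta_i\le H$ and $\{1,i\}$ is feasible. The load $a_1$ is known, and $p_1\theta_1\ge1/H$. On $[0,2\bar a]$, $g\ge1/H$ and $g'\le-1/H$.
\end{assumption}

The other instructions may be arbitrarily rarely relevant, and $g$ may be flat at larger loads.

The policy \textsc{Debias}-$m$ (Appendix~\ref{app:freeupper}) runs a pilot, linearizes $R$ around the pilot estimate, and eliminates files in phases. A direct analysis would multiply the linearization error by $\sqrt N$. We avoid this by estimating that error afresh for each tested file, using probes of random length. The corrections are independent and nearly unbiased, so their errors average out.

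\begin{theorem}[Regret with free loads]
\label{thm:free}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:free}, \textsc{Debias}-$m$ has
\[
\Reg_T\ \lesssim\ N^{\frac{\alpha}{\alpha+2}}\,T^{\frac{2}{\alpha+2}}+NL/m .
\]
\end{theorem}

\begin{theorem}[The free-load rate is optimal]
\label{thm:freelower}
Let $\alpha\in[1,2]$, $K\ge10$, $T\ge N$ and $\lfloor(N-1)/K\rfloor^K\ge4T$. There are a curve and a finite family of instances that satisfy Assumptions~\ref{ass:smooth} and~\ref{ass:free} with $H=9$, such that every policy, even without an edit cap, has
\[
\Reg_T\ \ge\ \frac{1}{64K}\,N^{\frac{\alpha}{\alpha+2}}\,T^{\frac{2}{\alpha+2}}
\]
on one of them.
\end{theorem}

The size condition holds for $K=\max(10,\lceil\log_24T\rceil)$ and every $N>2K$. The term $NL/m$ is also necessary in the range of Corollary~\ref{cor:smooth}, as its proof shows. Tying the loads therefore lowers the minimax exponent for every $\alpha<2$, and leaves it unchanged at $\alpha=2$.

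\section{RELATED WORK}
\label{sec:related}

\paragraph{Context curation.}
The model, the edit cap, the tied-loads condition and the $NL/m$ lower bound are due to \citet{liu2026}. We know of no later improvement of their regret bound.

\paragraph{Assortment and combinatorial bandits.}
Square-root regret is known for additive semi-bandits \citep{kveton2015} and for multinomial logit assortments with known revenues \citep{agrawal2019}. \citet{dong2020} obtain the latter with a nearly linear number of item switches. These analyses use additivity or the logit form, and do not cover a general dilution curve. For a known nonpolynomial function of a sum of adversarial weights, regret scales as $\sqrt{N^KT}$ \citep{chen2021}.

\paragraph{Partial monitoring.}
Finite partial monitoring games have regret exponents in $\{0,1/2,2/3,1\}$ \citep{bartok2014}. \citet{lattimore2022} shows that games with infinitely many outcomes realize every exponent in $[1/2,1]$, and constructs a game with exponent $4/7$ under Rustichini's notion of regret. Here $4/7$ arises for ordinary regret in a different model, and is uniform over instances whose number of files grows with $T$.

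\paragraph{Techniques.}
\textsc{Refute}-$m$ combines optimism with infrequent updates \citep{abbasi2011}, and its episode count is an eluder-type argument \citep{russo2013}. One step of that count is the girth argument for greedy spanners \citep{althofer1993}. \textsc{Debias}-$m$ builds on phased elimination for misspecified linear bandits \citep{lattimore2020}, with a design obtained by the classical exchange argument \citep{fedorov1972}. Its correction is a randomized multilevel Monte Carlo estimator \citep{giles2008,rhee2015}. Theorem~\ref{thm:tiedlower} hides a bump, as in continuum-armed bandits \citep{kleinberg2004}, and separates the good files by a subset-sum code in the style of \citet{graham1980}.

\section{CONCLUSION}

Explore-then-commit is suboptimal in the model for which it was proposed. With tied loads the optimal exponent runs from $4/7$ to $1/2$ as the curve becomes smoother. With free loads it runs from $2/3$ to $1/2$.

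Several limits remain. We have not optimized the hidden factors, and those on our term $NL/m$ are larger than for ETC-$m$. For tied loads with $\alpha<2$, we do not know the optimal dependence of the first two terms on $N$ and $m$. Finally, our policies search over files and parameters, which demands more than the single optimization in ETC-$m$. We make no claim about their running time.

\appendix

\section{PROOFS FOR SECTION 3}

\subsection{Reduction to an uncapped run}

Both policies are analyzed as if files could be changed instantly. The next lemma accounts for the cap.

\begin{lemma}[Cost of transit]
\label{lem:cap}
A policy for the uncapped problem can be run under the cap so that, on every sample path of a coupling, its total loss grows by at most $2HK\tau$ times the number of edits in the uncapped run of $T$ sessions.
\end{lemma}

\begin{proof}
Make the requested edits as early as the cap allows, removals first. Call a session idle if its file is not the requested one, and discard its feedback. An idle file is a subset of a feasible file, so it is feasible. The other sessions reproduce an initial segment of the uncapped run, and losses are nonnegative. An epoch with an idle session has used all $m$ edits. Hence there are at most $L/m$ idle sessions per edit, each with loss at most $2HK$.
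\end{proof}

\subsection{Upper bound}
\label{app:tiedupper}

\paragraph{Constants.}
Let
\[
D=\max\Big\{u^{\frac{2\alpha+2}{5\alpha+2}},\ (u\tau^\alpha)^{\frac2{3\alpha+2}},\ \tau\Big\}.
\]
We must show $\Reg_T\lesssim ND$. This is trivial if $D\ge u$, so assume $D<u$. Then $u>1$ and $D\ge\sqrt u$. Let $n_0$ be the least positive integer with
\[
\delta:=2H\eps(n_0)\le(2HK)^{-2}D^{-1/2},
\]
so that $n_0\lesssim D$. Let $n_1$ be the least power of two that is at least $(u/D)^2$. The margin $\Gamma\lesssim1$ is fixed in Lemma~\ref{lem:count}.

Unprimed symbols refer to the true parameter $\varpi$. Let $\mathcal G$ be the event that $\varpi$ has misfit at most $\eps(n)$ on the first $n$ sessions of every pilot block and every episode, for all $n$.

\begin{lemma}[Good event]
\label{lem:good}
$\Pr(\mathcal G)\ge1-1/T$. On $\mathcal G$ the following hold after the pilot.
(i)~The true parameter is plausible, and every plausible $\varpi'$ has $|a'_i-a_i|\le\delta$ for all $i$.
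(ii)~If a nonempty $S$ is chosen in some episode and $\varpi''$ is plausible at some time, then $g(A''(S))\ge1/(2HK)$.
\end{lemma}

\begin{proof}
Given the past, the sessions of a block are an initial segment of an i.i.d.\ sequence. For each loaded $i$, consider the empirical means $\hat p_i$ of ``relevant'', $\hat\mu_i$ of ``relevant and followed'', and $\hat v_i$. By Hoeffding's inequality, each deviates by more than $\sqrt{2\iota/n}$ with probability at most $2e^{-\iota}$. A union bound over starting times, lengths, instructions and the three means gives failure probability at most $6NT^2e^{-\iota}=1/T$. Outside this failure event, the identity
\[
p_i(\hat q_i-q_i)=\hat q_i(p_i-\hat p_i)+(\hat\mu_i-p_iq_i)
\]
gives $|\hat q_i-q_i|\le2H\sqrt{2\iota/n}\le\eps(n)$. So $\mathcal G$ holds.

(i) The truth is plausible by the definition of $\mathcal G$. The pilot record of $\{i\}$ gives $|G(a'_i)-G(a_i)|\le2\eps(n_0)$, and $G'\ge1/H$ on $[0,\bar a]$.

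(ii) Let $S$ be chosen with $\varpi'$, so that $S$ maximizes $R'$. As $R'(S)\ge0$ and $C(S)>0$, the number $\beta=\max_{i\in S}w'_ia'_i$ is positive. Let $i$ attain it. From $R'(S)\ge R'(\{i\})$ and $C(S)\ge c_i$,
\[
K\beta\,g(A'(S))\ge\beta\,g(a'_i)\ge\beta/H .
\]
By (i), $|g(A''(S))-g(A'(S))|\le2HK\delta\le1/(2HK)$, and the claim follows.
\end{proof}

\begin{lemma}[Number of refutations]
\label{lem:count}
There is a margin $\Gamma\lesssim1$, depending only on $HK\iota$, for which the following holds on $\mathcal G$. For each checkpoint $n$, the number $M$ of episodes stopped at $n$ satisfies
\[
M\lesssim N\big(1+\delta\,\eps(n)^{-1/\alpha}\big).
\]
\end{lemma}

\begin{proof}
Write $\eps=\eps(n)$. We may assume $n\le T$, so $H/\eps\le\sqrt T$. List the episodes stopped at $n$ in order, as $(\varpi^k,S_k)$ for $k=1,\dots,M$. Superscript $k$ marks the predictions of $\varpi^k$. Put
\[
d(j,k)=\max_{i\in S_j}\max\{|q^k_i(S_j)-q_i(S_j)|,\ |v^k_i(S_j)-v_i(S_j)|\}.
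\]
Plausibility of $\varpi^k$, the stopping rule and $\mathcal G$ give
\begin{equation}
\label{eq:eluder}
d(j,k)\le2\eps\quad(j<k),\qquad d(k,k)>(\Gamma-1)\eps .
\end{equation}
For $j<k$ let $\sigma_{jk}=g(A(S_j))/g(A^k(S_j))$, which is at most $2HK$ by Lemma~\ref{lem:good}(ii). Put $\eps'=4HK\eps$. Then
\begin{equation}
\label{eq:seen}
|a^k_i-\sigma_{jk}a_i|\le\eps',\qquad |w^k_i-w_i|\,a_i\le2\eps'\qquad(j<k,\ i\in S_j).
\end{equation}
The first bound is $|q^k_i-q_i|\le2\eps$ divided by $g(A^k(S_j))$. The second follows from Lemma~\ref{lem:good}(ii) and the identity
\begin{equation}
\label{eq:vq}
v^k_i-v_i=w^k_i(q^k_i-q_i)+(w^k_i-w_i)q_i .
\end{equation}
We discard two small groups of episodes and then count the rest. We will choose $\Gamma\ge15HK$. No implied constant below depends on $\Gamma$.

\emph{Step 1 (first appearances).}
Discard episode $k$ if $S_k$ has an instruction that lies in no earlier $S_j$. This removes at most $N$ episodes. For the others, \eqref{eq:seen}, \eqref{eq:vq} and $q_i\le a_i$ give
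\begin{equation}
\label{eq:qonly}
d(k,k)\le\max_{i\in S_k}|q^k_i(S_k)-q_i(S_k)|+2\eps' .
\end{equation}
Call $i$ \emph{heavy} if $a_i\ge\eps$ and \emph{light} otherwise. For heavy $i$ put $\rho^k_i=a^k_i/a_i$. By \eqref{eq:seen}, an undiscarded $S_k$ has $a^k_i\le6HK\eps$ on its light instructions and $\rho^k_i\le6HK$ on its heavy ones.

If all its instructions were light, \eqref{eq:qonly} would give $d(k,k)\le14HK\eps$, contradicting \eqref{eq:eluder}. So the instruction of $S_k$ with the largest true load, with ties broken by index, is heavy. Call it the \emph{anchor} of episode $k$.

\emph{Step 2 (new ratios).}
Give each pair of heavy instructions the length $\ell(i,l)=1/a_i+1/a_l\in[2/H,2/\eps]$. By \eqref{eq:seen},
\begin{equation}
\label{eq:edge}
|\rho^k_i-\rho^k_l|\le\eps'\ell(i,l)\qquad\text{if } i,l\in S_j\text{ for some }j<k .
\end{equation}
Group the pairs into $O(\iota)$ classes by $\lfloor\log_2\ell\rfloor$. Keep one graph on $[N]$ per class, initially empty, and let $h=\lceil\log_2N\rceil$. Go through the undiscarded episodes in order. If $S_k$ contains a heavy pair that is not joined by a path of at most $2h$ edges in the graph of its class, add one such pair as an edge and discard the episode.

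No graph has a cycle of length at most $2h$. Hence each has fewer than $2N$ edges. Otherwise, repeatedly deleting vertices of degree at most two would leave a nonempty subgraph of minimum degree at least three. A ball of radius $h$ in that subgraph would have more than $2^h\ge N$ vertices. This step therefore discards $O(N\iota)$ episodes. Call the remaining episodes \emph{retained}.

We claim that if $j\le k$ are retained and have the same anchor $i$, then
\begin{equation}
\label{eq:scale}
|a^k_l-\rho^k_ia_l|\lesssim\eps\qquad(l\in S_j).
\end{equation}
If $j<k$, then \eqref{eq:seen} and $a_l\le a_i$ bound the left side by $\eps'+(a_l/a_i)\eps'\le2\eps'$. If $j=k$ and $l$ is light, both terms lie in $[0,6HK\eps]$. If $j=k$ and $l\ne i$ is heavy, a path of at most $2h$ edges joins $i$ to $l$. Each edge comes from an earlier episode and has length at most $2\ell(i,l)\le4/a_l$. Summing \eqref{eq:edge} along the path gives $|\rho^k_l-\rho^k_i|\le8h\eps'/a_l$. This proves \eqref{eq:scale}.

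\emph{Step 3 (one unknown per anchor).}
Fix $i$ and consider only retained episodes with anchor $i$. Define
\[
x_k=a^k_i,\qquad b_j=A(S_j)/a_i\in[1,K],\qquad f_j(x)=G(b_jx)-G(b_ja_i)\quad(0\le x\le\bar a).
\]
For $j\le k$, summing \eqref{eq:scale} gives $|A^k(S_j)-b_jx_k|\lesssim\eps$. Since $g$ is $H$-Lipschitz and $\rho^k_ia_l\le\bar a$, it follows that $|q^k_l(S_j)-\rho^k_ia_l\,g(b_jx_k)|\lesssim\eps$. Using $\rho^k_i=b_jx_k/A(S_j)$, we obtain
\[
\Big|q^k_l(S_j)-q_l(S_j)-\frac{a_l}{A(S_j)}f_j(x_k)\Big|\lesssim\eps\qquad(l\in S_j).
\]
For $j<k$ take $l=i$, and use $a_i/A(S_j)\ge1/K$ and \eqref{eq:eluder}. For $j=k$ use $a_l/A(S_j)\le1$, \eqref{eq:eluder} and \eqref{eq:qonly}. With $\Gamma_0=(HK\iota)^c$ and $c$ a large absolute constant, this gives
\begin{equation}
\label{eq:onedim}
|f_j(x_k)|\le\Gamma_0\eps\quad(j<k),\qquad |f_j(x_j)|\ge(\Gamma-\Gamma_0)\eps .
\end{equation}

On $[0,K\bar a]$, Assumption~\ref{ass:smooth} gives $|G'|\le2KH^2$ and $|G'(x)-G'(y)|\le3KH^2|x-y|^{\alpha-1}$. After enlarging $c$, each $f_j$ is therefore $\Gamma_0$-Lipschitz, and is within $\Gamma_0\eps$ of an affine function on any interval of length at most $\eps^{1/\alpha}$. We also require $\Gamma_0\ge2HK$, and set $\Gamma=12\Gamma_0$.

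\emph{Step 4 (counting scales).}
By Lemma~\ref{lem:good}(i), all $x_k$ lie in $[a_i-\delta,a_i+\delta]\cap[0,\bar a]$. Cut this set into at most $1+2\delta\eps^{-1/\alpha}$ intervals of length at most $\eps^{1/\alpha}$. Relabel the episodes whose points fall in one interval as $1,\dots,M'$, and let $y_j$ be the diameter of $\{x_j,\dots,x_{M'}\}$.

Fix $j<M'$, and let $z$ be the slope of the affine approximation to $f_j$ on this interval. By \eqref{eq:onedim}, that approximation has absolute value at least $10\Gamma_0\eps$ at $x_j$, and at most $2\Gamma_0\eps$ at every later point. Hence $|z|y_j\ge8\Gamma_0\eps$ and $|z|y_{j+1}\le4\Gamma_0\eps$, so $y_{j+1}\le y_j/2$. The Lipschitz bound and \eqref{eq:onedim} also give $y_j\ge\eps$.

As $y_1\le H$, we get $M'\le2+\log_2(H/\eps)=O(\iota)$. Summing over intervals and anchors, and adding the discarded episodes, proves the lemma.
\end{proof}

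\begin{proof}[Proof of Theorem~\ref{thm:tied}]
The complement of $\mathcal G$ contributes at most $2HK$ to the regret, so we work on $\mathcal G$. The pilot has total loss $\lesssim Nn_0\lesssim ND$ and makes at most $2N$ edits.

Consider an episode $(\varpi',S)$ that has passed checkpoint $n$. The true parameter is plausible, so
\[
R(S^\star)-R(S)\le R'(S)-R(S)\le K(\Gamma+1)\eps(n)\lesssim n^{-1/2}.
\]
An episode of length between $2$ and $n_1$ has passed a checkpoint at least half its length. Hence every episode of length at most $n_1$ has total loss $\lesssim\sqrt{n_1}\lesssim u/D$. Only the final episode can be longer, and then its total loss is $\lesssim T/\sqrt{n_1}\le ND$.

There are $O(\iota)$ checkpoints. By Lemma~\ref{lem:count}, the number of episodes is $\lesssim N(1+D^{-1/2}(u/D)^{1/\alpha})$. Each makes at most $2K$ edits. Lemma~\ref{lem:cap} now gives
\[
\Reg_T\ \lesssim\ ND+N\Big(1+D^{-1/2}(u/D)^{1/\alpha}\Big)\Big(\frac uD+\tau\Big).
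\]
Each of the four terms in the product of the two brackets is at most $D$. Indeed, these four inequalities are
\[
D\ge\sqrt u,\qquad D\ge\tau,\qquad D^{5/2+1/\alpha}\ge u^{1+1/\alpha},\qquad D^{3/2+1/\alpha}\ge u^{1/\alpha}\tau,
\]
and all hold by the choice of $D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
For $\alpha=2$ the middle term of Theorem~\ref{thm:tied} is $(\tau\sqrt u)^{1/2}\le\sqrt u+\tau$. This gives the upper bound.

For the lower bound, give every instruction $p_i=1$ and $\theta_i=a_i=a$, where $a\le\bar a$ is fixed so that $q=ag(a)<1$. By the proof of Theorem~5.1 of \citet{auer2002}, for $T\ge N\ge2$ every policy has regret $\Omega(\sqrt{NT})$ on some $N$-armed Bernoulli bandit with means at least $1/2$. Use these arms as the gain laws, with $c_i=B=1$ and $\kappa=q/2$. A bandit policy can simulate the curator, pulling arm~1 when the file is empty. The curator's regret is at least $q$ times that of the bandit policy.

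Theorem~3 of \citet{liu2026} gives regret at least $(p\theta g(a)-\kappa c)LN/(4m)$ when $N\ge4m$ and $T\ge L\lfloor N/m\rfloor$. It applies to instructions sharing any values $c\le B$, $p$, $\theta$, $a$ with $\theta g(a)<1$ and $\kappa c<p\theta g(a)$. The values above give $\Omega(NL/m)$. With $B=2$ instead, the same instances satisfy Assumption~\ref{ass:free} whenever the curve does.
\end{proof}

\subsection{Lower bound}

Both lower bounds use the chain rule for relative entropy on stopped histories, Pinsker's inequality, and
\begin{equation}
\label{eq:kl}
\mathrm{KL}\big(\mathrm{Bern}(q)\,\|\,\mathrm{Bern}(q')\big)\le\frac{(q-q')^2}{q'(1-q')} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tiedlower}]
\emph{A code.}
Let $J=\lceil\log_2T\rceil$ and $Z=2(10mJ)^{4m^2}$. Choose integers $y_1,\dots,y_{2mJ}\in[Z,2Z]$ such that no nontrivial integer combination with coefficients in $[-2,2]$ and at most $4m^2$ terms vanishes. A greedy choice works. At each step the earlier integers have at most $(10mJ)^{4m^2}$ such combinations, and each excludes at most two values.

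Form $J$ groups of $2m+1$ instructions. In each group, $2m$ \emph{small} instructions take their labels from the $y$'s, each $y$ being used once. One \emph{large} instruction is labelled by the sum of these $2m$ labels. Let $z(S)$ be the total label of $S$, and let $z^*=\sum_ty_t$. Call $S$ a \emph{codeword} if $z(S)=z^*$. Taking from each group either its large instruction or all its small ones gives a codeword.

Distinct codewords differ in at least $2m+1$ instructions. To see this, suppose that the difference of their indicator vectors has at most $2m$ nonzero entries. Expanding the large labels gives a vanishing combination of the $y$'s with coefficients in $[-2,2]$ and at most $4m^2$ terms. It must be trivial. So in each group every small entry is the negative of the large entry. A group with one nonzero entry then has $2m+1$ of them, a contradiction.

A move between distinct codewords therefore needs edits in at least three epochs. It contains a full epoch, that is $L$ sessions, in which no codeword is played.

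\emph{Scales.}
Let $\Psi$ be the maximum in the theorem, and let $\gamma\in(0,1)$ be a small absolute constant chosen below. Put
\[
D=\frac{\gamma^2\Psi}{200},\qquad \eps=\frac DT,\qquad \omega=(10\eps)^{1/\alpha},\qquad \eta=\frac1{z^*},\qquad x^*=1+\frac\eta2,
\]
and $\Phi=(T/\Psi)^{1/\alpha}\Psi^{-1/2}$. The hypotheses give $\sqrt T\le\Psi\le T^{2/(\alpha+2)}$, so $\Phi\ge1$. Direct substitution shows that $\Phi=\Psi^2/T$ if $\Psi$ is the first term of the maximum, and $\Phi=\Psi/L$ if it is the second.

We have $\gamma/(\omega\sqrt D)\ge20\Phi/\gamma$. Let $k$ be the largest power of two not exceeding $\gamma/(\omega\sqrt D)$. As $1/\eta\le4mJZ$ is polylogarithmic in $T$, for large $T$,
\begin{equation}
\label{eq:k}
10\Phi/\gamma\le k\le T,\qquad k\omega\le\gamma/\sqrt D\le\eta/64 .
\end{equation}

\emph{Curve.}
Define
\[
G_0(x)=\begin{cases}
x-x^2/2, & 0\le x\le1,\\
1/2, & 1\le x\le1+\eta,\\
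\tfrac12e^{-(x-1-\eta)^2}, & x\ge1+\eta,
\end{cases}
\qquad
G(x)=G_0(x)+\eps\Big(1-\frac{(x-x^*)^2}{\omega^2}\Big)_+^2 ,
\]
and $g(x)=G(x)/x$ with $g(0)=1$. The bump lies inside the plateau $[1,1+\eta]$. Its slope is at most $2\eps/\omega\le1/5$, so $xG'<G$ on the plateau. Thus $g$ is positive and decreasing everywhere.

The derivative of the bump changes by at most
\[
\min\{4\eps/\omega,\ 8\eps|x-y|/\omega^2\}\le|x-y|^{\alpha-1}
\]
between $x$ and $y$. Also $G_0'$ is bounded and Lipschitz with absolute constants, and $g=1-x/2$ on $[0,1]$. Hence $g$ has smoothness $\alpha$ on $[0,\infty)$ with an absolute constant.

\emph{Instances.}
For $t\le\log_2k$, give the large instruction of group $t$ the offset $2^{t-1}$. All other offsets are zero. The total offset $f(S)$ of a file lies in $\{0,\dots,k-1\}$, and codewords take every such value. Put
\[
b(S)=x^*\eta\,z(S)+4\omega f(S),\qquad b_i=b(\{i\}).
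\]
For $j=0,\dots,k-1$, instance $j$ has
\[
\theta_i=a_i=\rho_jb_i,\qquad \rho_j=\frac{x^*}{x^*+4\omega j}\in[1-4k\omega,\,1].
\]
All instances have $p_i=1$, gains identically $1$, $c_i=1$, $B=N$ and $\kappa=\eps/(2N)$. Then $R(S)=G(A(S))-\kappa|S|$.

We have $b([N])\le3$ and $b_i\le3/J\le\bar a:=1/(2m)$. Since $G'\ge1/2$ on $[0,m\bar a]$, Assumption~\ref{ass:tied} holds. So does the batch version of it used by \citet{liu2026}.

By \eqref{eq:k}, $A(S)=\rho_jb(S)$ is within $16k\omega\le\eta/4$ of $x^*\eta z(S)$. So in every instance codewords lie on the plateau. All other files lie at distance at least $\eta/4$ from it, where $G\le1/2-\eta^2/64$. A codeword has $A(S)-x^*=4\omega\rho_j(f(S)-j)$. It is at the top of the bump if $f(S)=j$, and off the bump otherwise. Thus, in instance $j$:
\begin{itemize}
\item a file that is not a codeword loses at least $\eta^2/64$;
\item a file that is not a codeword of offset $j$ loses at least $\eps/2$.
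\end{itemize}

\emph{Information.}
Fix a policy, and let $\Pr_j$ be its law in instance $j$. Let $\Pr_*$ be its law when the feedback is generated from the curve $G_0(x)/x$ and $\theta_i=a_i=b_i$. This law serves only as a reference.

The compliance of $i\in S$ is $\frac{b_i}{b(S)}G_0(b(S))$ under $\Pr_*$ and $\frac{b_i}{b(S)}G(\rho_jb(S))$ under $\Pr_j$. Their ratio is $1$ on codewords of offset other than $j$, and $1+O(\eps)$ on codewords of offset $j$. On all other files it is $1+O(k\omega)$, because $|xG_0'/G_0|\le12$ on $(0,3]$. Compliances are at most $1/2$ and sum to at most $1$. By \eqref{eq:kl}, the relative entropy of one session in the three cases is at most
\[
0,\qquad C_0\eps^2,\qquad C_0(k\omega)^2,
\]
for an absolute constant $C_0$.

Among the first $t$ sessions, let $U_t$ count those that play no codeword, and let $V_{j,t}$ count those that play a codeword of offset $j$. Put $v=\min(T/2,\gamma/\eps^2)$ and
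\[
\mathcal E_j=\{\text{for some }t\le T,\ V_{j,t}\ge v\text{ and }U_t\le D\}.
\]
This event is determined by the history stopped as soon as $V_{j,t}\ge v$, $U_t>D$ or $t=T$. On that history, the relative entropy of $\Pr_*$ with respect to $\Pr_j$ is at most
\[
C_0\big[(k\omega)^2(D+1)+\eps^2(v+1)\big]\le C_0(2\gamma^2+\gamma+\eps^2).
\]
Choose $\gamma$ so that this is at most $1/8$ for large $T$. Pinsker's inequality gives $\Pr_*(\mathcal E_j)\ge\Pr_j(\mathcal E_j)-1/4$.

\emph{Counting.}
Suppose the regret is at most $\eta^2D/256$ in every instance. Outside $\mathcal E_j$, either $U_T>D$ or $V_{j,T}<T/2$. In both cases the total loss in instance $j$ is at least $\eta^2D/64$. Markov's inequality gives $\Pr_j(\mathcal E_j)\ge3/4$. Therefore
\[
\sum_j{\Pr}_*(\mathcal E_j)\ge k/2\ge5\Phi/\gamma .
\]
On the other hand, at most $T/v$ of the events $\mathcal E_j$ occur on any sample path. At most $1+D/L$ of them occur as well, because each change of codeword adds at least $L$ to $U_t$. Now $T/v\le2+\Psi^2/(\gamma T)$ and $D/L\le\Psi/L$. Whichever term attains $\Psi$, the number of events that occur is at most $2+\Phi/\gamma\le3\Phi/\gamma$. This is a contradiction.

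Some instance therefore has regret above $\eta^2D/256\ge(\ln T)^{-c_m}\Psi$.
\end{proof}

\section{PROOFS FOR SECTION 4}

\subsection{Upper bound}
\label{app:freeupper}

Assume $T\ge N$, since otherwise the bound is trivial. Here the parameter of instruction $i$ is $\varpi_i=(a_i,\beta_i)\in[0,\bar a]\times[-H,H]$, with $\beta_i=w_i\theta_i$. The gross value of a file is
\[
F_S(\varpi)=g(A(S))\sum_{i\in S}\beta_i .
\]
For a real random variable we write $\|X\|_2=(\E X^2)^{1/2}$. A \emph{probe} of $i$ of length $n$ plays $\{1\}$ and $\{1,i\}$ for $n$ sessions each.

\begin{lemma}[Probes]
\label{lem:probe}
A probe of length $n$ yields an estimate $\hat\varpi_i$ in the parameter range whose error $X=\|\hat\varpi_i-\varpi_i\|_\infty$ satisfies $\|X\|_2\lesssim n^{-1/2}$. Also $X\lesssim n^{-1/2}$ with probability at least $1-6e^{-\iota}$.
\end{lemma}

\begin{proof}
Let $i\ne1$. In the two files, instruction~1 is relevant and followed with probabilities $\mu=p_1\theta_1g(a_1)\ge H^{-2}$ and $\mu_i=p_1\theta_1g(a_1+a_i)$. In the second file, the per-session gain of $i$ has mean $v_i=\beta_ig(a_1+a_i)$. With $y=g(a_1)\mu_i/\mu$, we have
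\[
a_i=g^{-1}(y)-a_1,\qquad \beta_i=v_i/y .
\]
Substitute empirical means. Clip $\hat\mu$ below at $H^{-2}$, clip $\hat y$ to $g([a_1,a_1+\bar a])$, and clip $\hat\beta_i$ to $[-H,H]$. By Assumption~\ref{ass:free}, the estimate is a Lipschitz function of the three means, with constant polynomial in $H$. It is exact at the true means. Each empirical mean has variance at most $1/n$ and obeys Hoeffding's inequality, which gives both claims.

For $i=1$ the load is known, and $\beta_1$ is the mean gain in $\{1\}$ divided by $g(a_1)$.
\end{proof}

\paragraph{Pilot and linearization.}
Probe every instruction with length $n_0=\lceil u^{2/(\alpha+2)}\rceil$, and call the resulting estimate $\varpi^0$. With probability at least $1-6Ne^{-\iota}$, we have $\|\varpi^0-\varpi\|_\infty\le\delta$ for a known $\delta\lesssim n_0^{-1/2}$. We condition on such a pilot in the estimates below. Let $\mathcal B$ be the box of parameters in range that are within $\delta$ of $\varpi^0$. Define
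\[
x_S=\nabla F_S(\varpi^0)\in\mathbb R^{2N},\qquad
\phi_S(\varpi')=F_S(\varpi')-F_S(\varpi^0)-\langle x_S,\varpi'-\varpi^0\rangle .
\]
For $i\in S$, the partial derivatives of $F_S$ in $a_i$ and $\beta_i$ are $g'(A(S))\sum_{l\in S}\beta_l$ and $g(A(S))$. By Assumption~\ref{ass:smooth}, they vary over $\mathcal B$ by $\lesssim\delta^{\alpha-1}+\delta$. Hence, on $\mathcal B$,
\begin{equation}
\label{eq:rem}
|\phi_S(\varpi')-\phi_S(\varpi'')|\lesssim n_0^{-(\alpha-1)/2}\sum_{i\in S}\|\varpi'_i-\varpi''_i\|_\infty .
\end{equation}
Since $\phi_S(\varpi^0)=0$, this gives $|\phi_S(\varpi)|\lesssim\zeta:=n_0^{-\alpha/2}$.

\begin{lemma}[Estimating the remainder]
\label{lem:mlmc}
For each feasible $S$, there is an estimate $\hat\phi$ based on fresh probes with
\[
\|\hat\phi\|_2\lesssim\zeta,\qquad |\E\hat\phi-\phi_S(\varpi)|\lesssim\zeta/\sqrt N .
\]
It uses $O(K)$ edits and $\lesssim n_0$ sessions in expectation.
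\end{lemma}

\begin{proof}
Let $h=\lceil\log_2N\rceil$. Draw an independent level $\Lambda\in\{0,\dots,h\}$ with $\Pr(\Lambda\ge\ell)=2^{-\ell}$ for $0\le\ell\le h$. Probe each $i\in S$ with length $2^\Lambda n_0$. Since $\E2^\Lambda\le h+1$, the cost is as claimed.

For the analysis, imagine that all probes have full length $2^hn_0$, with data independent of $\Lambda$. Compute the estimates of Lemma~\ref{lem:probe} from the first $2^\ell n_0$ sessions on each file of each probe. Clip them to $\mathcal B$, which cannot increase their error. Let $X_\ell$ be the value of $\phi_S$ at the result, and let $X_{-1}=0$. By \eqref{eq:rem} and Lemma~\ref{lem:probe},
\[
\|X_\ell-\phi_S(\varpi)\|_2\lesssim\zeta\,2^{-\ell/2}\qquad(-1\le\ell\le h).
\]
Set $\hat\phi=\sum_{\ell=0}^{\Lambda}2^\ell(X_\ell-X_{\ell-1})$, which uses only data actually collected. By the independence of $\Lambda$, the expectation telescopes to $\E X_h$. This gives the bias bound. Also
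\[
\|\hat\phi\|_2\le\sum_{\ell=0}^h2^{\ell/2}\|X_\ell-X_{\ell-1}\|_2\lesssim\zeta .\qedhere
\]
\end{proof}

\begin{lemma}[Design]
\label{lem:design}
Every nonempty family $\mathcal A$ of feasible files contains files $S_1,\dots,S_{4N}$, not necessarily distinct, such that each $S\in\mathcal A$ has
\[
x_S=\sum_j\nu_j(S)\,x_{S_j}\qquad\text{with}\qquad\sum_j\nu_j(S)^2\le1 .
\]
\end{lemma}

\begin{proof}
Work in the span of $\{x_S:S\in\mathcal A\}$; if it is trivial, take $\nu=0$. Choose the files to maximize the determinant of $V=\sum_jx_{S_j}x_{S_j}^\top$. The $4N$ numbers $x_{S_j}^\top V^{-1}x_{S_j}$ sum to at most $2N$, so one of them is at most $1/2$. Replacing that file by $S$ multiplies the determinant by at least $\frac12(1+x_S^\top V^{-1}x_S)$. Maximality gives $x_S^\top V^{-1}x_S\le1$. Take $\nu_j(S)=x_{S_j}^\top V^{-1}x_S$.
\end{proof}

\paragraph{One round of estimation.}
Fix $\mathcal A$, its design, and a length $n\le n_0^\alpha$. For each $j$, play $S_j$ for $n$ sessions, and let $\bar Y_j$ be the average total gain. Obtain $\hat\phi_j$ for $S_j$ from Lemma~\ref{lem:mlmc}. Put
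\[
Z_j=\bar Y_j-F_{S_j}(\varpi^0)-\hat\phi_j,\qquad
\hat R(S)=F_S(\varpi^0)-\kappa C(S)+\sum_j\nu_j(S)Z_j .
\]
Given the past, the errors $\xi_j=Z_j-\langle x_{S_j},\varpi-\varpi^0\rangle$ are independent. Their variances are $\lesssim1/n+\zeta^2$, and $|\E\xi_j|\lesssim\zeta/\sqrt N$. For $S\in\mathcal A$,
\[
\hat R(S)-R(S)=-\phi_S(\varpi)+\sum_j\nu_j(S)\,\xi_j .
\]
Since $\sum_j\nu_j^2\le1$, $\sum_j|\nu_j|\le2\sqrt N$ and $\zeta\le n^{-1/2}$, there is a known $\Gamma_1\lesssim1$ with
\begin{equation}
\label{eq:mse}
\|\hat R(S)-R(S)\|_2\le\tfrac12\Gamma_1n^{-1/2}.
\end{equation}

\paragraph{\textsc{Debias}-$m$.}
Run the pilot, and let $\mathcal A$ be the family of all feasible files. Let $n_1$ be the largest power of two not exceeding $n_0^\alpha$. For each $n=1,2,4,\dots,n_1$, run one phase:
\begin{enumerate}
\item Perform $\lceil16K\iota\rceil$ independent rounds of estimation with length $n$.
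\item For each $S\in\mathcal A$, let $\tilde R(S)$ be a median of its estimates.
\item Delete from $\mathcal A$ every $S$ with $\tilde R(S)<\max_{\mathcal A}\tilde R-2\Gamma_1n^{-1/2}$.
\end{enumerate}
Then play any surviving file until the end. Files are changed as in Lemma~\ref{lem:cap}, and the procedure is cut off after session $T$.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Losses are nonnegative, so we may bound the run in which all phases are completed and $T$ further sessions follow.

By \eqref{eq:mse} and Markov's inequality, one estimate errs by more than $\Gamma_1n^{-1/2}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-2K\iota}$. There are at most $(N+1)^K\le e^{K\iota}$ files and $O(\iota)$ phases. Hence the pilot and all medians are accurate except with probability $\lesssim1/T$, and the exception contributes $\lesssim1$ to the regret.

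When they are accurate, $S^\star$ is never deleted. Every file that survives phase $n$ then has loss at most $4\Gamma_1n^{-1/2}$. The regret has three parts:
\begin{itemize}
\item The pilot and all later probes take $\lesssim Nn_0$ sessions in expectation.
\item The design files of phase $n$ are played for $\lesssim Nn$ sessions, each with loss $\lesssim n^{-1/2}$. Over all phases they cost $\lesssim N\sqrt{n_1}\le Nn_0$.
\item The final file costs $\lesssim Tn_0^{-\alpha/2}\le Nn_0$.
\end{itemize}
On every sample path the number of edits is $\lesssim N$. Lemma~\ref{lem:cap} gives $\Reg_T\lesssim Nn_0+N\tau$, which is the claim.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:freelower}]
\emph{Instances.}
Let $\omega=u^{-1/(\alpha+2)}/(2K)$ and $\eps=\omega^\alpha/4$. Let $\psi(y)$ equal $0$ for $y\le0$, $3y^2-2y^3$ on $[0,1]$, and $1$ for $y\ge1$. Define
\[
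g(x)=\frac12+\frac12\Big(1-\frac x3\Big)_+^2-\eps\,\psi\Big(\frac{x-K(1-\omega)}{\omega}\Big).
\]
This curve is positive and nonincreasing. On $[0,2]$ it has $g\ge1/2$ and $g'\le-1/9$. Since $0\le\psi'\le3/2$ and $\psi'$ is $6$-Lipschitz, it has smoothness $\alpha$ with $H=9$.

Set $\bar a=1$, $p_i=1$, $\theta_i=1/2$, $c_i=1$, $B=K$ and $\kappa=1/8$, and let all gains equal $1$. Take $K$ disjoint groups of $n=\lfloor(N-1)/K\rfloor$ instructions that avoid instruction~1. For each set $P$ with one instruction from each group, instance $P$ has load $1-\omega$ on $P$ and load $1$ elsewhere.

Here $R(S)=|S|\,(g(A(S))/2-1/8)$ and $K\omega\le1/2$. In instance $P$ we have $R(P)=K/8$, and the other feasible files are of three kinds:
\begin{itemize}
\item A file with at most three instructions, which we call \emph{small}, has value at most $9/8$. It loses at least $1/8$.
\item A file with $4$ to $K-1$ instructions has $g=1/2$. It loses at least $1/8$.
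\item A file $S\ne P$ with $K$ instructions has $g=1/2-\eps$. It loses $K\eps/2\le1/8$.
\end{itemize}

\emph{Information.}
Fix a policy, and let $\Pr_*$ be its law when all loads equal $1$. A session has the same feedback law under $\Pr_*$ and $\Pr_P$ unless its file is $P$ or is a small file that meets $P$. On such a small file, compliances lie in $[1/4,1/2]$ and differ by at most $\omega/2$. By \eqref{eq:kl}, the session has relative entropy at most $4\omega^2$.

Put $D=n/(96\omega^2)$. Let $\mathcal E_P$ be the event that $P$ is selected in some session $t\le T$ that is preceded by at most $D$ sessions on small files. Stop the history when $P$ is selected, or when a small file is selected for the $(\lfloor D\rfloor+1)$-th time, in each case before the feedback arrives. The stopped history determines $\mathcal E_P$.

A given small file meets a uniformly random $P$ with probability at most $3/n$. So the relative entropy of $\Pr_*$ with respect to $\Pr_P$ on the stopped history, averaged over $P$, is at most $12\omega^2D/n=1/8$. A run plays at most $T$ different files, so the average of $\Pr_*(\mathcal E_P)$ is at most $T/n^K\le1/4$. By the inequalities of Pinsker and Jensen, the average of $\Pr_P(\mathcal E_P)$ is at most $1/2$.

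\emph{Summing.}
Choose $P$ with $\Pr_P(\mathcal E_P)\le1/2$. Outside $\mathcal E_P$, either $P$ is never played or more than $D$ sessions use small files. Hence
\[
\Reg_T\ge\tfrac12\min\{D/8,\ TK\eps/2\}.
\]
Since $n\ge N/(2K)$ and $\alpha\le2$,
\[
\frac D8\ge\frac{K}{384}\,Nu^{2/(\alpha+2)},\qquad
\frac{TK\eps}{2}\ge\frac1{32K}\,Nu^{2/(\alpha+2)} .
\]
For $K\ge10$ the second bound is the smaller, which proves the theorem.
\end{proof}

\end{document}
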